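# Linear-Length Improvement Paths in Coordination Games on Chains of Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a coordination game on a directed graph, each node picks a colour from its own list and earns the weight of the edges reaching it from nodes of that colour. For chains of $m$ cycles with $n\ge3$ nodes each, Simon and Wojtczak constructed improvement and coalitional improvement paths of length $O(nm^2)$ or $O(nm^3)$. We obtain the optimal bound $\Theta(nm)$. For games without bonuses, it holds for improvement paths on weighted open chains, and for both kinds of path on unweighted open and closed chains. We also settle the cases left open in their table of results. Coalitional improvements reach a strong equilibrium in $O(nm^3)$ steps on weighted open chains without bonuses, and in polynomially many steps on unweighted partition-cycles with or without bonuses.

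## 1 Introduction

The simplest way for players to look for a pure Nash equilibrium is to improve their strategies one at a time. The resulting sequence is an *improvement path*. In potential games all such paths are finite [7]. In *weakly acyclic* games [9] one only knows that some finite path starts at each joint strategy. The order of moves then matters, and one wants to know how fast the best order is. The same question arises for *c-improvement paths*, in which coalitions deviate and the target is a strong equilibrium.

We study these questions for coordination games on directed graphs. Each node has its own set of colours and gains by agreeing with its predecessors. A node may also receive a fixed bonus for a colour.

**Related work.** On undirected graphs these games have a potential [1]. On directed graphs Nash equilibria may fail to exist, and deciding their existence is NP-complete [2].

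The closest work is that of Simon and Wojtczak [8], who proved the earlier bounds in Table 1. They showed that weighted closed chains, weighted open chains with bonuses, and weighted partition-cycles need not have a Nash equilibrium. They asked whether finite c-improvement paths exist on weighted open chains and on partition-cycles. The later journal paper of Apt, Simon and Wojtczak [3, Theorems 15 and 23] gives the bounds $3nm^3$ and $4nm^4$ for improvement and c-improvement paths on unweighted open chains. We compare with the smaller bounds stated in [8].

Ascents of linear length are known for tree-structured Boolean valued constraints [6]. That setting has a potential and two values per variable, so it does not cover ours.

| Graph class | Improvement path, [8] | Here | c-improvement path, [8] | Here |
|---|---|---|---|---|
| open chains | $O(nm^2)$ | $\Theta(nm)$, Thm. 3 | $O(nm^3)$ | $\Theta(nm)$, Thm. 7 |
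| closed chains | $O(nm^2)$ | $\Theta(nm)$, Thm. 5 | $O(nm^3)$ | $\Theta(nm)$, Thm. 7 |
| weighted open chains | $O(nm^3)$ | $\Theta(nm)$, Thm. 3 | open | $O(nm^3)$, Thm. 11 |
| partition-cycles | $O(n(n-k))$ | same | open | $O(n(n-k))$, Thm. 12 |
| partition-cycles with bonuses | $O(kn(n-k))$ | same | open | $O(kn(n-k))$, Thm. 12 |

*Table 1: Worst-case length of a shortest path. Weights and bonuses are absent unless named. A chain has $m$ cycles of $n$ nodes. A partition-cycle has $n$ nodes, $k$ of them in its top part. The lower bounds come from Example 8.*

**Our contributions.** The constructions of [8] repair one cycle after another and may return to the same cycle many times. We show that a fixed schedule is enough on a weighted open chain: after a constant number of sweeps back and forth, everybody plays a best response. No player moves more than five times, however long the chain is. The proof traces a late move back through its causes and shows that this trace cannot keep changing direction.

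Closed chains are handled by reduction to open ones. For coalitions on unweighted chains, we show that each node takes part in only a constant number of the repairs that follow coalition deviations. For weighted open chains we use divide and conquer. For partition-cycles we extend a progress measure of [8] across coalition deviations.

**Structure of the paper.** Sections 2 and 3 give the definitions and two general lemmas. Section 4 treats chains of cycles and Section 5 treats partition-cycles.

## 2 Preliminaries

A *joint strategy* $s$ assigns a strategy $s_i$ to each player $i$, who receives the payoff $p_i(s)$. A player is *satisfied* if its strategy is a best response. A *profitable deviation* of a non-empty coalition $K$ changes the strategies of exactly the members of $K$ and strictly raises the payoff of each of them. A joint strategy is a *Nash equilibrium* if all players are satisfied. It is a *strong equilibrium* [4] if no coalition has a profitable deviation.

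A *c-improvement path* is a maximal sequence of profitable deviations. An *improvement path* is a maximal sequence of profitable deviations by single players. We say that a game *has paths of length $X$* if from every joint strategy there is such a path with at most $X$ steps.

## 3 Coordination games on directed graphs

The players are the nodes of a directed graph without loops. As in [3], edge weights are positive, and in an *unweighted* graph they all equal 1. Node $i$ chooses a colour from a finite non-empty set $C(i)$ and receives
$$p_i(s)=\beta(i,s_i)+\sum_{j\to i,\ s_j=s_i}w_{j\to i}.$$
The *bonuses* $\beta(i,c)$ are non-negative integers. They are zero except in Section 5.

A *switch* is a profitable deviation in which all members take the same colour.

**Lemma 1.** *Suppose some nodes change to colour $c$ and nothing else changes. Then every satisfied node of colour $c$ stays satisfied. If the change is a switch, then every member that was satisfied before is satisfied afterwards.*

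*Proof.* For each node, the payoff it would get from $c$ does not fall, and the payoff it would get from any other colour does not rise. ∎

The next lemma is a variant of the unicoloured-cycle lemma of [8]. A similar reduction for undirected graphs appears in [1].

**Lemma 2.** *If a Nash equilibrium is not strong, then some strongly connected set of at least two nodes can switch.*

*Proof.* Take a profitable deviation and keep only the members that move to one particular colour. Their new payoffs do not fall, so they can switch. In the subgraph they induce, take a strong component with no incoming edge. Its members have no predecessors among the other members, so it can switch on its own. It is not a single node, because we started at a Nash equilibrium. ∎

## 4 Chains of simple cycles

An *open chain* has *junctions* $0,\dots,m$ and cycles $\mathcal C_1,\dots,\mathcal C_m$. The cycle $\mathcal C_j$ consists of two directed paths, called *channels*: $R_j$ from $j-1$ to $j$, and $L_j$ from $j$ to $j-1$. The inner nodes of the channels are *relays*. Each relay lies on one channel only. As in [8], every cycle has at least three nodes, so it contains a relay. Cycles may differ in length. We write $n$ for the largest length and $N=O(nm)$ for the number of nodes.

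The *left input* $x_j$ of junction $j$ is the colour of its predecessor on $R_j$. Its *right input* $y_j$ is the colour of its predecessor on $L_{j+1}$. If the corresponding weights are $l_j$ and $r_j$, then
$$p_j=l_j[s_j=x_j]+r_j[s_j=y_j].$$
The *outer inputs* $x_0$ and $y_m$ are fixed colours with fixed weights. An input of $j$ is *live* if it belongs to $C(j)$, and *dead* otherwise.

To obtain the chains of [8], declare one further node of each end cycle a junction and give it a dead outer input. Edges of weight zero, which [8] permits, can be simulated by inserting a relay with a private colour.

The *subchain* $[h,i]$ consists of the junctions $h,\dots,i$ and the cycles between them. We allow $h=i$. While all other nodes stand still, a subchain is itself an open chain. A *closed chain* has $m\ge2$, has no outer inputs, and identifies junction $m$ with junction $0$. In an unweighted chain, every node with positive payoff is satisfied.

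To *flush* a channel, go through its relays in order and let each unsatisfied one take its predecessor's colour. Afterwards all its relays are satisfied. We use two immediate facts throughout.

**(F)** Suppose the relays of a channel were all satisfied at some moment and have not moved since. A flush then gives an initial segment of them, possibly empty, the colour of the channel's first junction. If the input delivered after the flush differs from the input at that moment, then the first junction has moved, and the input and all the relays have its colour. This includes channels without relays.

**(E)** Suppose an input of a junction changes to the junction's own colour, or from one dead colour to another. Then its payoff does not fall, and its payoff from any other available colour does not rise. So a satisfied junction stays satisfied. If this happens to an outer input of a subchain, no new profitable deviation arises in that subchain.

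### Weighted open chains

A *rightward sweep* visits the junctions $0,\dots,m$ in order. At $j$ it first flushes $R_j$, if $j\ge1$. Then $j$ moves to a best response if it is unsatisfied. In this sweep $x_j$ is the *near* input and $y_j$ is the *far* input, and ties are broken in favour of the near input. A *leftward sweep* is the mirror image.

**Theorem 3.** *Every coordination game without bonuses on a weighted open chain has improvement paths in which each node moves at most five times. In particular, it has improvement paths of length $5N$.*

*Proof.* Flush all channels. Then perform six sweeps, the odd ones rightward and the even ones leftward. A junction that moves takes one of its inputs. Call the move a *copy* if the new colour equals the near input, and a *fallback* otherwise. We prove three claims, each for a rightward sweep $t$. Their mirror images hold for leftward sweeps.

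**(A)** *Let $t\ge2$. The far input of $j$ does not change between its turns in sweeps $t-1$ and $t$. If $j$ moves in sweep $t$, then $j\ge1$, junction $j-1$ moved in sweep $t-1$ or $t$, and $x_j=s_{j-1}$.*

Between these two turns, $j+1$ is not visited and $L_{j+1}$ is not flushed. Since $j$ was satisfied after the first turn, it moves only if $x_j$ has changed. At the first turn, $x_j$ still had the value it had after the previous flush of $R_j$. So (F) gives the claim.

**(B)** *If $j$ falls back in sweep $t\ge2$, then $l_j\ge r_j$ and its new left input is dead. If $t\ge3$, it did not move in sweep $t-1$. If $t\ge4$, it did not fall back in sweep $t-2$.*

After its turn in sweep $t-1$, junction $j$ was satisfied, although $y_j$ was live and different from $s_j$. Hence $s_j=x_j$ at that time, and $l_j\ge r_j$. The new $x_j$ is dead, since otherwise $j$ would copy it.

A copy in sweep $t-1$ would have given $s_j=y_j$, and a fallback in that sweep would have required $y_j$ to be dead. A fallback in sweep $t-2$ would have required $x_j$ to be dead, and by (A) it would still have been dead at the turn in sweep $t-1$. All three contradict the previous paragraph.

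**(C)** *If $j$ moves in sweep $t\ge3$, then some junction $o<j$ fell back in sweep $t-1$, and all of $o+1,\dots,j$ move in sweep $t$.*

Let $o$ be the largest index below $j$ that does not move in sweep $t$. It exists because junction $0$ does not move. By (A), junction $o$ moved in sweep $t-1$, and $x_{o+1}$ changed to $s_o$. If that move had been a copy, the mirror image of (A) would give $s_o=s_{o+1}$. Then $o+1$ would have stayed satisfied, by (E). So the move was a fallback.

Now suppose that a junction moves in sweep 6. Four applications of (C) give junctions $o_5,o_4,o_3,o_2$ such that $o_t$ falls back in sweep $t$, and:

- $o_2<o_3$, and every $j$ with $o_2<j\le o_3$ moves in sweep 3;
- $o_4<o_3$, and every $j$ with $o_4\le j<o_3$ moves in sweep 4;
- $o_4<o_5$, and every $j$ with $o_4<j\le o_5$ moves in sweep 5.

By (B), $o_4$ is none of $o_2,\dots,o_3$, and $o_5$ is none of $o_4,\dots,o_3$. Therefore
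$$o_4<o_2<o_3<o_5 .$$
So $o=o_2$ moves in both sweep 4 and sweep 5. It fell back in the leftward sweep 2, so (B) gives $r_o\ge l_o$ and shows that its move in sweep 4 is a copy. By (A), it still has $s_o=y_o$ at its turn in sweep 5. Since $r_o\ge l_o$, it is satisfied then, a contradiction.

Thus no junction moves in sweep 6. Each junction is satisfied at its turn in that sweep, and its inputs do not change afterwards. Each channel is flushed after the last move of its first junction. So we end at a Nash equilibrium. Junctions move at most five times and relays at most four times. ∎

On unweighted chains we need more precise information about the repair of a single disturbance. Call junction $j$ *left-safe* if both of the following hold:

- $x_j$ is dead or equals $s_j$;
- $j$ or some relay of $\mathcal C_{j+1}$ has positive payoff.

*Right-safe* is the mirror notion.

**Lemma 4.** *In an unweighted open chain, let all nodes except possibly junction $0$ be satisfied. Perform a rightward sweep and a leftward sweep, and then flush every $R_j$. The result is a Nash equilibrium. Moreover, for some $p\ge-1$:*

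1. *The junctions that move in the rightward sweep are $0,\dots,p$. Each takes its left input if that is live, and its right input otherwise.*
2. *If $j$ moves in the leftward sweep, then $j<p$ and it takes the colour $y_j=s_{j+1}$.*
3. *Only relays of cycles containing one of the junctions $0,\dots,p$ move, each at most twice.*
4. *At the end, the junctions $0,\dots,p$ are left-safe.*

*Proof.* In the rightward sweep, a junction $j\ge1$ moves only if $x_j$ has changed, and hence only if $j-1$ has moved. This gives (1).

In the leftward sweep, $j$ moves only if $y_j$ has changed. In that case $j+1$ has moved and $y_j=s_{j+1}$. So no $j\ge p$ moves. A junction that took its left input still has positive payoff and does not move. The other junctions below $p$ have dead left inputs. This gives (2), and (3) follows.

By (2) and (F), after the rightward sweep a left input can change only to the colour of the junction receiving it. By (E), the result is a Nash equilibrium. For the same reason, the first condition of left-safety holds for $j\le p$.

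Suppose that some $j\le p$ ends with payoff 0. Then it took its right input in the rightward sweep, that input changed later, and $j$ did not move again. Hence $j<p$. As $j+1$ moved in the rightward sweep, (F) shows that all relays of $R_{j+1}$ have colour $s_j$. As $y_j$ changed, all relays of $L_{j+1}$ have colour $s_{j+1}$. So every relay of $\mathcal C_{j+1}$ has payoff 1, which proves (4). ∎

### Closed chains

**Theorem 5.** *Every coordination game without bonuses on an unweighted closed chain has improvement paths of length $O(N)$.*

*Proof.* To *settle around* a junction $j$, do the following. Flush the two channels leaving $j$, apply Theorem 3 to the open subchain on the other junctions, and flush the two channels entering $j$. This takes $O(N)$ steps and satisfies every node except possibly $j$.

Call $\mathcal C_j$ *locked* if $s_{j-1}=y_{j-1}=x_j=s_j$. Whenever we meet a locked cycle below, (F) applies to its channels, so flushing them preserves these equalities. After that, no node of the cycle can be the first of them to move. Settling around $j$ then gives a Nash equilibrium. It therefore suffices to reach a Nash equilibrium or a locked cycle, and we stop as soon as we do.

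*Step 1.* Settle around $0$. Call an input of $0$ *fresh* if it equals the colour of the first junction of the channel delivering it. By (F), an input that changes during a further settling around $0$ is fresh afterwards.

Let $0$ take a live input, say $x_0$, and settle again. If $0$ is unsatisfied, then $x_0$ has changed and is fresh. If it is dead, let $0$ take $y_0$ and settle once more. If $0$ is again unsatisfied, then $y_0$ is fresh, and $x_0$ is fresh or still dead.

In all cases, $0$ is now the only unsatisfied node and has a fresh live input. By symmetry, assume that $x_0=s_{m-1}=c\in C(0)$.

*Step 2.* Let $0$ take $c$, and flush the channels leaving it. Do the same for $1,2,\dots$ as long as the next junction is unsatisfied and has $c$ available. Such a junction became unsatisfied because its left input changed to $c$, so its move is profitable.

All moves in this step are to $c$. By Lemma 1, the junctions that have moved stay satisfied, and so does $m-1$. Hence the process stops, and only the junction at which it stops can be unsatisfied. Renumber so that this is junction 1. Then $x_1$ is dead and $s_0=x_0$.

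*Step 3.* Apply Lemma 4 to $[1,m-1]$. If some junction takes its left input in the rightward sweep, let $j\ge2$ be the first. Since $j-1$ has just taken its right input, $\mathcal C_j$ is locked.

Otherwise, complete the procedure and flush the channels entering $0$. Suppose $0$ is unsatisfied. Then $x_0$ has changed, so $m-1$ has moved and $x_0=s_{m-1}$. Hence all of $1,\dots,m-1$ moved in the rightward sweep, each with a dead left input, and $s_{m-1}=y_{m-1}$.

If $x_0$ is live, then $0$ takes it and $\mathcal C_m$ is locked. If $x_j$ is now live for some $2\le j\le m-1$, then $j-1$ moved in the leftward sweep, and $\mathcal C_j$ is locked by Lemma 4(2) and (F). So we may assume that all left inputs are dead.

*Step 4.* Let $0$ take $d=y_0$. As long as some unsatisfied node has $d$ available and has a predecessor of colour $d$, let it take $d$. Each node moves at most once and is satisfied from then on.

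Suppose a node $v$ is unsatisfied at the end. Then one of its predecessors has changed to $d$, so $d\notin C(v)$. A relay in this position is satisfied. If $v$ is a junction, then its left input is still dead, and its right input is dead or unchanged. So it is satisfied too. We have reached a Nash equilibrium.

Each of the four steps takes $O(N)$ moves. ∎

### Coalitions on unweighted chains

Call a directed cycle *heavy* if it contains a relay and, at each of its junctions, the entering edge of the cycle weighs at least as much as the other input. Part (2) of the next lemma is the stability argument that [8] uses for unweighted cycles.

**Lemma 6.**

1. *If a Nash equilibrium of an open chain is not strong, then some subchain $[h,i]$ with $h<i$ can switch.*
2. *Once a heavy cycle is unicoloured, none of its nodes ever takes part in a profitable deviation.*

*Proof.* The strongly connected sets with at least two nodes are exactly these subchains, so (1) follows from Lemma 2.

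For (2), the relays of the cycle have their maximum payoff and do not deviate. A junction whose predecessor on the cycle does not deviate cannot gain by changing colour. Now go round the cycle, starting at a relay. ∎

We call a set of nodes *frozen* if none of them can ever deviate again.

**Theorem 7.** *Every coordination game without bonuses on an unweighted open or closed chain has c-improvement paths of length $O(N)$.*

*Proof.* Consider an open chain first, and reach a Nash equilibrium by Theorem 3. A *window* is an interval $a,\dots,b$ of junctions such that all junctions before it are left-safe and all junctions after it are right-safe. Initially we take the window of all junctions.

If $[h,i]$ can switch, then $h$ is not left-safe. Indeed, the new colour of a left-safe $h$ would differ from $x_h$, so its new payoff would be 1 and its old payoff 0. A relay of $\mathcal C_{h+1}$ would then already have its maximum payoff. Likewise $i$ is not right-safe. Hence
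$$a\le h<i\le b.$$

If the equilibrium is not strong, let such a subchain $[h,i]$ switch. It is frozen by Lemma 6(2). If $i<m$, flush $R_{i+1}$. The subchain $[i+1,m]$ now has constant outer inputs, and only its first junction can be unsatisfied. Repair it by Lemma 4, and let $i+1,\dots,p$ be the junctions that move, where $p\ge i$.

These junctions are now left-safe. Nothing relevant to the right-safety of a junction beyond $p+1$ has changed. So the junctions of $[i+1,m]$ with indices in
$$p+1,\dots,\max(b,p+1)$$
form a window of that subchain. Treat $[0,h-1]$ symmetrically, and recurse on both subchains with their new windows.

When the recursion ends, flush the channels entering the frozen subchains. All nodes are then satisfied. A subchain that could switch would avoid the frozen junctions, so it would lie in a piece on which the recursion stopped. There is no such subchain, and so the equilibrium is strong.

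To count the moves, note that a junction that moves in a repair lies outside the new window. A new window with at least two junctions is contained in the old one. If a junction outside the old window moves, then the new window has at most one junction, and the recursion on that piece stops. So each junction moves in at most two repairs. By Lemma 4(3), each relay moves in at most four. There are at most $m$ switches, and each channel is flushed $O(1)$ times outside the repairs. The total is $O(N)$.

Now consider a closed chain, and reach a Nash equilibrium by Theorem 5. If it is not strong, a switch given by Lemma 2 makes some directed cycle $Z$ unicoloured.

If $Z$ contains a relay, it is frozen. Settle around a junction $j$ of $Z$, using the result just proved in place of Theorem 3. This gives a Nash equilibrium. Every strongly connected set of at least two nodes that avoids $j$ lies in the remaining open subchain, so the equilibrium is strong.

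If $Z$ has no relay, then it passes through all the junctions. They all have positive payoff, so flushing all channels gives a Nash equilibrium. If it is not strong, apply Lemma 2 again, with new colour $c$. Some junction takes part and must reach payoff 2. So its predecessor on $Z$ takes part, and so on round $Z$. All junctions now have colour $c$ and payoff 2. Flushing all channels causes only moves to $c$, which preserve these payoffs. By Lemma 2, the resulting Nash equilibrium is strong. ∎

The bounds in Theorems 3, 5 and 7 are optimal up to a constant factor.

**Example 8.** Take an unweighted open or closed chain in which each $R_j$ has $n-3$ relays. Each $L_j$ has one relay, whose only colour is private to it. Junction $0$ has only the colour $a$. All other nodes have the colours $\{a,b\}$ and start with $b$.

These other nodes lie in order along $R_1,\dots,R_m$, and none can earn more than 1. While the nodes coloured $a$ form an initial segment, only the first node coloured $b$ can take part in a profitable deviation. So there is just one c-improvement path. It is an improvement path, and it has at least $m(n-2)-1=\Omega(nm)$ steps. ∎

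### Coalitions on weighted open chains

With weights, a cycle that has switched can lose its colour again. We first prove two restricted results.

**Lemma 9.** *A weighted open chain without heavy cycles has c-improvement paths of length $O((m+1)N)$.*

*Proof.* Say that $\mathcal C_j$ has *left type* if $l_j\ge r_j$, and *right type* if $r_{j-1}\ge l_{j-1}$. No cycle has both types. If $\mathcal C_j$ does not have right type, then $l_{j-1}>r_{j-1}$, and by induction $l_g>r_g$ for all $g<j$. So the cycles of left type come first, then at most one cycle of neither type, and then the cycles of right type.

Suppose that all nodes of $[0,h]$ were satisfied, that $[h,i]$ has just switched, and that $\mathcal C_{h+1}$ does not have right type. A *left pass* does the following for $j=h-1,\dots,0$:

- flush $L_{j+1}$, and let $j$ move to a best response if it is unsatisfied;
- if some subchain $[j,j']$ with $j'>j$ can switch, let one do so.

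Let $g\le h$ be the left end of the last subchain that switched. The pass ends by flushing $R_1,\dots,R_g$. It takes $O(N)$ steps and leaves $\mathcal C_{g+1}$ unicoloured.

*Claim 1. After the pass, $[0,g]$ is in strong equilibrium.*

Junction $g$ is satisfied after its switch, by Lemma 1. At the turn of a junction $j<g$, its left input is unchanged. If that input is live, then $s_j=x_j$ and $j$ stays, because $l_j>r_j$. Otherwise $j$ can move only to a changed right input, which equals $s_{j+1}$ by (F). So any later change of $x_{j+1}$ is to $s_{j+1}$. By (E), all nodes of $[0,g]$ end up satisfied.

Suppose that $[j,j']$ can switch at the end, where $j<j'\le g$. Its relays have payoff 0, so none of them moved in the final flush. Since the turn of $j$, the only possible change to this subchain or its inputs is a change of $x_j$ to $s_j$. By (E), it could already switch at that turn. This contradicts the choice of $g$, and Lemma 6(1) gives the claim.

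*Claim 2. If $\mathcal C_{g+1}$ has left type, then $[0,g+1]$ is frozen after the pass.*

Consider the first later deviation that involves a node of $[0,g+1]$. The relays of $\mathcal C_{g+1}$ do not take part. If the predecessor of $g+1$ on this cycle does not take part, then neither does $g+1$, because $l_{g+1}\ge r_{g+1}$. If the predecessor of $g$ on this cycle does not take part, then no node of $[0,g]$ does, by Claim 1. One of these two predecessors is a relay. So one implication applies, and then so does the other, a contradiction.

We now proceed in rounds. A round reaches a Nash equilibrium by Theorem 3. If that is not strong, some $[h,i]$ switches. If $\mathcal C_{h+1}$ has left type, a left pass freezes a cycle that switched in this round. If $\mathcal C_i$ has right type, the mirror-image *right pass* does the same.

In the remaining case, $i=h+1$ and $\mathcal C_i$ has neither type. Perform a left pass. If it makes a switch, Claim 2 applies. If not, it leaves the nodes of $[h,m]$ unchanged, and we perform a right pass. If this makes a switch, the mirror image of Claim 2 applies. If not, then $[0,h]$ and $[h+1,m]$ are in strong equilibrium and the cycle between them is unicoloured. By Lemma 6(1), the whole chain is in strong equilibrium.

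Every round but the last freezes a new cycle. So there are at most $m+1$ rounds, each of $O(N)$ steps. ∎

Now let $\mathcal C_j$ be heavy, and put $A=[0,j-1]$ and $B=[j,m]$. A *call* on $A$ follows a finite c-improvement path of $A$ and then flushes $R_j$. A call on $B$ does the same in $B$ and then flushes $L_j$.

**Lemma 10.** *Suppose that $A$ and $B$ have finite c-improvement paths for all outer inputs. Then a strong equilibrium of the whole chain can be reached with at most four calls on $A$, three calls on $B$, and $O(n)$ further steps. The roles of $A$ and $B$ may be exchanged.*

*Proof.* Write $u=j-1$ and $v=j$, so that $r_u\ge l_u$ and $l_v\ge r_v$. We first bring $A$ and $B$ into strong equilibrium at the same time. Flush both channels of $\mathcal C_j$ and begin the sequence of calls $A,B,A,B$. After each call except the first, make the following test. We describe it for a call on $B$, the other case being symmetric.

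Before the call, $A$ was in strong equilibrium. If $y_u$ is unchanged, our aim is achieved. Otherwise $y_u=s_v$, by (F). If $y_u$ is dead, continue the sequence.

Suppose $y_u$ is live. If $A$ is still in strong equilibrium, our aim is achieved. If not, we claim that one step in $A$ gives $s_u=y_u$. This is clear if $u$ is unsatisfied, since $y_u$ is a best response. If $u$ is satisfied, it earns at least $r_u$. A profitable deviation in $A$ must include $u$, since otherwise it would have been profitable before. It must move $u$ to $y_u$, since any other colour pays at most $l_u$.

After this step, make one more call on $A$. Junction $u$ cannot move during it, and $x_v$ can change only to $s_v$. By (E), $B$ stays in strong equilibrium, and our aim is achieved.

If the sequence reaches its fourth call, then $y_u$ was dead before that call. If it is also dead afterwards, then $A$ is still in strong equilibrium, by (E). So the aim is always achieved within three calls on $A$ and two on $B$.

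The whole chain is now in Nash equilibrium. If this is not strong, some subchain can switch, and it must contain $\mathcal C_j$. Let it switch. Then $\mathcal C_j$ is frozen, and one more call on each side gives a strong equilibrium. ∎

**Theorem 11.** *Every coordination game without bonuses on a weighted open chain has c-improvement paths of length $O(nm^3)$.*

*Proof.* We show by induction that a chain with $q$ junctions has c-improvement paths of length $\Gamma nq^3$, for a large absolute constant $\Gamma$.

Suppose some heavy cycle has at least $2q/5$ junctions on each side. Apply Lemma 10 with four calls on the smaller side. The convex function $4z^3+3(1-z)^3$ is at most $113/125$ on $[2/5,1/2]$. So the length is at most $\frac{113}{125}\Gamma nq^3+O(n)$.

Otherwise, take the last heavy cycle with fewer than $2q/5$ junctions on its left, and the first with fewer than $2q/5$ on its right. If either does not exist, omit that cut. These cycles cut the chain into a left part, a right part, and a middle part without heavy cycles.

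Apply Lemma 10 at the first cut, with four calls on the left part and three on the rest. Carry out each of those three by Lemma 10 at the second cut, with three calls on the right part. Altogether there are at most 13 calls on the outer parts and 12 on the middle part. By induction and Lemma 9, the length is at most
$$13\left(\tfrac25\right)^3\Gamma nq^3+O(nq^2)=\tfrac{104}{125}\Gamma nq^3+O(nq^2).$$
This case includes the base case $q=1$. Both bounds are at most $\Gamma nq^3$ when $\Gamma$ is large enough. ∎

## 5 Cycles with cross-edges

A *partition-cycle* is a cycle $1\to2\to\dots\to n\to1$ together with *cross-edges* from the *top* nodes $1,\dots,k$ to the *bottom* nodes $k+1,\dots,n$, where $1\le k<n$. For unilateral moves, [8] measures progress by a growing final segment of bottom nodes. We show that a version of this measure survives coalition deviations.

**Theorem 12.** *Consider a coordination game with bonuses on a partition-cycle whose cycle edges have weight 1 and whose cross-edges have positive integer weights. If $b\le k$ top nodes have non-zero bonuses, then the game has c-improvement paths of length $O((b+1)\,n(n-k))$.*

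*Proof.* Let $a_i(c)$ be $\beta(i,c)$ plus the weight of the cross-edges entering $i$ from nodes of colour $c$. It depends only on the colours of the top nodes, and
$$p_i=a_i(s_i)+[s_i=s_{i-1}],\qquad\text{where } s_0=s_n.$$
Let $\mu_i$ be the maximum of $a_i$ on $C(i)$, and let $M_i$ be the set of colours attaining it. Call $i$ *regular* if $s_i\in M_i$, and *pinned* if $M_i=\{s_i\}$. A regular or pinned node of colour $c$ remains so when other nodes change to $c$.

A *round* visits $1,\dots,n$ in order. An unsatisfied node takes its predecessor's colour if that lies in $M_i$, and any colour of $M_i$ otherwise. By integrality this is a best response. A regular node can move only to its predecessor's colour.

Every edge except $n\to1$ goes forward. So if $n$ does not move, the visits end at a Nash equilibrium. If that equilibrium is strong, we stop. If not, the round ends with a switch of a set $K$ given by Lemma 2, to some colour $d$.

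Since $K$ is strongly connected, it contains $n$ and $1$. Its bottom nodes form a final segment, because each has only one outgoing edge. Each member $i$ earned at least $\mu_i$ before the switch, so it earns at least the old $\mu_i+1$ afterwards. Hence the new $a_i(d)$ is at least the old $\mu_i$, and $i$ is regular. Node 1 now has its maximum possible payoff $\mu_1+1$.

At the end of a round $t$ that is not the last, node $n$ is therefore regular. Let $X_t=\{f,\dots,n\}$ be the longest final segment of bottom nodes that are regular and have colour $c=s_n$. These nodes are satisfied; after a switch this follows from Lemma 1.

Call a round after the first *clean* if no irregular top node moves at its visit. A top node has constant $M_i$ and is regular after every move. So at most $b$ rounds after the first are not clean.

Let round $t+1$ be clean. During its visits, top nodes move only to $c$. Indeed, node 1 can only copy $c$, and any other top node is unsatisfied only if its predecessor changed in this round or in the preceding switch. So during the visits each $a_i(c)$ does not fall, the other values of $a_i$ do not rise, and the nodes of $X_t$ remain regular.

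*Claim. If a node $i\in X_t$ moves to $d$ at its visit, then all of $f-1,\dots,i$ move to $d$ at their visits, and $f-1$ is a bottom node.*

Regular nodes only copy their predecessors, so $f,\dots,i$ all move to $d\ne c$. At its visit, $f$ has $a_f(d)=a_f(c)$. By the monotonicity just noted, $d$ already belonged to $M_f$ at the end of round $t$. As $f$ was satisfied then, $f-1$ did not have colour $d$. So $f-1$ has moved to $d\neq c$, and it cannot be a top node. This proves the claim.

There are two cases if round $t+1$ is not the last.

- Node $n$ moves at its visit. By the claim, $X_{t+1}\supsetneq X_t$.
- The round ends with a switch to some $d\ne c$, with bottom part $\{j,\dots,n\}$. Then either $X_{t+1}\supseteq X_t$, or $X_{t+1}$ contains a pinned node. The inclusion is clear if $j\le f$. It follows from the claim if $j>f$ and $j-1$ has colour $d$. Otherwise the new payoff of $j$ equals $a_j(d)$. This exceeds the old $\mu_j$, so $j$ is pinned.

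Finally, consider a clean round that follows a switch. If $n$ does not move, then node 1 keeps its maximum payoff. No set $K$ can then switch, and the round is the last. By the claim, this is what happens whenever the current segment contains a pinned node, since such a node cannot move.

So in a run of consecutive clean rounds, apart from its last two rounds, the segment never shrinks and grows at least every second round. The run has $O(n-k)$ rounds. There are at most $b+1$ runs, and each round has at most $n+1$ steps. ∎

## 6 Conclusions

In games without bonuses, a linear number of improvements suffices to reach a Nash equilibrium on weighted open chains and on unweighted closed chains. On unweighted chains of either kind, the same holds for strong equilibria. These bounds are optimal.

Weighted open chains without bonuses, and unweighted partition-cycles with or without bonuses, have c-improvement paths of polynomial length. We do not know whether our bounds for these two classes are optimal. For weighted open chains the worst case lies between $\Omega(nm)$ and $O(nm^3)$. It would also be interesting to know which other schedulers, in the sense of [5], give linear paths on chains.
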